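# Differential Privacy and Byzantine Resilience Beyond SGD: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, for an arbitrary statistical task, what fraction of Byzantine workers can be tolerated when the honest workers keep their data differentially private from the server. The adversary may choose whom to corrupt after reading their messages, and protocols may be arbitrarily interactive. We give a condition on the task that is both necessary and sufficient, up to universal constants. The same condition turns out to govern the error probability of private protocols *without* faults. For every testing or estimation task and every privacy budget $\epsilon\le1$, the optimal tolerable fraction is the square root of the optimal fault-free error exponent, up to constant factors. The law is false without privacy. It also yields a composition theorem: solving $m$ estimation tasks at once divides the tolerable fraction by $O(\sqrt m)$ instead of $m$, and this is optimal.

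## 1 Introduction

In distributed learning, a server queries $n$ workers to learn something about their data. Neither side has to trust the other.

**Byzantine Workers.** Up to $f$ workers may send arbitrary messages. The usual defense in stochastic gradient descent (SGD) is a robust aggregation rule, originally certified through the variance-to-norm (VN) ratio condition [6].

**Data Privacy.** A curious server may inspect what it receives. Honest workers therefore randomize their messages to obtain differential privacy (DP). This weakens the honest signal and gives the faulty workers room to hide.

**Problem Statement.** Guerraoui, Gupta, Pinot, Rouault and Stephan [15] asked whether the two requirements can be met together. For noisy SGD with fixed batch size in dimension $d$, they showed that the VN ratio condition forces $f/n=O(1/\sqrt d)$, even for the most tolerant rule they considered. They stressed that this condition is only sufficient and that no necessary one was available.

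Later work found better algorithms and lower bounds for particular problems [1, 2, 7, 9]. With a trusted server there are also general theorems linking privacy and robustness [4, 11, 14, 18]. We seek a general theorem for the curious server: *which property of a task decides how many faults a private protocol can survive?*

**Contributions.** We show that the answer can be read from the problem without faults.

**Theorem (Informal).** *Let $\epsilon\le1$. For any testing or estimation task, the following are equivalent, up to a universal constant in $\tau$ and a factor $2$ in the accuracy.*

1. *Some $\epsilon$-private protocol tolerates a fraction $\tau$ of adaptively chosen Byzantine workers.*
2. *For all large $n$, some $\epsilon$-private protocol with $n$ honest workers fails with probability at most $e^{-n\tau^2}$.*
3. *The task has margin $\tau/\epsilon$, a geometric property that mentions neither privacy nor faults.*

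The equivalence of 1 and 3, and the implication from 2 to 1, hold for all tasks, including optimization and search problems. The hypotheses allow approximate DP and any amount of interaction, so they cover momentum, variance reduction and rules that track the workers' histories. The matching protocol asks each worker for one bit.

The step from 2 to 1 requires a new protocol, because the original one may collapse at a fraction of order $\tau^2$. The quadratic gain comes from Grothendieck's inequality.

Section 4 derives the composition theorem and shows that the $1/\sqrt d$ barrier of [15] is avoidable for some tasks and inherent for others. Section 5 gives an efficient version of the step from 2 to 1 when the faulty workers are fixed in advance.

## 2 Background

### 2.1 Tasks and Protocols

Let $\mathcal Z$ be a finite set with $|\mathcal Z|\ge2$. The workers hold independent samples $z_1,\dots,z_n$ from an unknown distribution $\mu$ on $\mathcal Z$. A sample may be a whole local dataset. For a function $\Phi$ on $\mathcal Z$, write $\Phi(\mu)=\mathbb E_{z\sim\mu}\Phi(z)$. Logarithms are natural.

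A **task** consists of a family $\mathcal P$ of distributions, a set of answers, and a set $\mathrm{Bad}(\mu)$ of wrong answers for each $\mu\in\mathcal P$. In an **estimation task with radius $r$**, answers lie in a metric space, and $\mathrm{Bad}(\mu)$ consists of the points at distance more than $r$ from a target $T(\mu)$. Testing is the case of the discrete metric with $r=0$.

In a **protocol**, the server repeatedly selects a worker, sends it a query and receives a reply. It then outputs an answer. Each reply depends on the worker's data, its coins and its own conversation. The server may use secret coins and may return to a worker many times. Alphabets and the number of steps are finite but otherwise unrestricted.

### 2.2 Byzantine Resilience

The adversary knows $\mu$ and reads all messages. Upon seeing a reply, it may corrupt the sender and replace that reply and all the sender's later ones. It may corrupt at most $f$ workers in total. This is the interactive form of the strong contamination model [1].

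A protocol **fails with probability at most $\gamma$ against $f$ faults** if, for every $\mu\in\mathcal P$ and every such adversary, its output is in $\mathrm{Bad}(\mu)$ with probability at most $\gamma$.

### 2.3 Differential Privacy

A protocol is **$(\epsilon,\delta)$-private** if, for every worker, all $z,z'\in\mathcal Z$, every querying strategy and every set $S$ of conversations,
$$\Pr[\text{conversation}\in S\mid z]\le e^\epsilon\Pr[\text{conversation}\in S\mid z']+\delta .$$
We say $\epsilon$-private when $\delta=0$. The budget covers the entire execution and the worker's entire dataset. The adjacency is that of [15] when a worker holds one record. Throughout, $0<\epsilon\le1$.

## 3 A Necessary and Sufficient Condition (General Setting)

The VN ratio condition compares the norm of the true gradient with the total noise. The following condition compares the mean of a vector-valued statistic with its largest norm, and lets the server choose the statistic.

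**Definition 1 (Margin).** A task has *margin $(\alpha,\gamma)$* if, for every distribution $\nu$ on $\mathcal Z$, there exist

- a map $\Phi_\nu$ from $\mathcal Z$ to the unit ball of a Euclidean space, with $\Phi_\nu(\nu)=0$, and
- a distribution $\omega_\nu$ over answers,

such that
$$\omega_\nu(\mathrm{Bad}(\mu))\le\gamma+\frac{\|\Phi_\nu(\mu)\|}{\alpha}\qquad\text{for all }\mu\in\mathcal P. \tag{1}$$

Here $\nu$ is a guess for the data distribution and need not belong to $\mathcal P$. One may think of $\omega_\nu$ as the model trained on this guess, and of $\Phi_\nu$ as a normalized gradient at that model. Condition (1) says that a wrong model has a large mean gradient.

**Theorem 1.** *Fix any task.*

**(a)** *If an $(\epsilon,\delta)$-private protocol with $n$ workers fails with probability at most $\gamma$ against $\lfloor\tau n\rfloor$ faults, where $\tau>0$, then the task has margin*
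$$\Big(\frac{\tau}{20\epsilon},\ \gamma+n\delta\Big).$$

**(b)** *If an $(\epsilon,\delta)$-private protocol with $n$ workers fails with probability at most $e^{-n\tau^2}$ without faults, where $\tau>0$, then the task has margin*
$$\Big(\frac{\tau}{20\epsilon},\ \frac2{n\tau^2}+15n\delta\Big).$$

**(c)** *Suppose that the task has margin $(\alpha,\gamma)$. Let $\eta\in(0,1]$ and $\tau=\eta\epsilon\alpha/120$. There is*
$$N_0=O\Big(\frac{\log^2|\mathcal Z|}{\epsilon^2(\eta\alpha)^6}\Big)$$
*such that, for every $N\ge N_0$, some $\epsilon$-private protocol with $N$ workers has the following property. Each worker sends at most one bit, and the server computes a distribution $\bar\omega$ over answers. For every $\mu\in\mathcal P$ and against $\lfloor\tau N\rfloor$ faults,*
$$\Pr\big[\bar\omega(\mathrm{Bad}(\mu))>\gamma+\eta\big]\le e^{-N\tau^2}.$$
*This holds even if the adversary knows all data and all coins in advance.*

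Drawing an answer from $\bar\omega$ gives failure probability at most $\gamma+\eta+e^{-N\tau^2}$. Parts (a) and (c) therefore say that $f/n\lesssim\epsilon\alpha$ is necessary and sufficient, up to any fixed slack in the failure probability.

**Sketch of proof.** For (a) and (b), let $\omega_\nu$ be the output distribution of the given protocol on data from $\nu$. Let $\Phi_\nu(z)$ list the centered likelihood ratios of the workers' conversations. Privacy makes this vector bounded.

When $\Phi_\nu(\mu)$ is short, a few corruptions turn an execution on $\mu$ into an exact copy of an execution on $\nu$. This proves (a). The two executions are then also close in relative entropy, so chance alone can make one resemble the other with probability that is not too small. This proves (b).

For (c), the server improves its guess $\nu$ by multiplicative weights. Grothendieck's inequality lets it estimate linear functionals of $\Phi_\nu(\mu)$ as averages of *signs*. Each faulty worker thus has bounded influence, whatever the dimension. Appendices A and B give the full proofs. ∎

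We now fix $\epsilon$ and define two quantities for a task, with $\sup\emptyset=0$.

- The **breakdown point** $\tau^*$ is the supremum of $\tau\in[0,1]$ such that, for all large $n$, some $\epsilon$-private protocol fails with probability at most $1/4$ against $\lfloor\tau n\rfloor$ faults.
- The **error exponent** $E^*$ is the supremum of $E\in[0,1]$ such that, for all large $n$, some $\epsilon$-private protocol fails with probability at most $e^{-nE}$ without faults.

**Corollary 1 (Square-root law).** *There is a universal constant $c>0$ such that $\tau^*\ge c\sqrt{E^*}$ for every task. For every estimation task and radius $r$,*
$$c\sqrt{E^*(r)}\ \le\ \tau^*(r)\ \le\ \frac1c\sqrt{E^*(2r)}.$$
*In particular, $\tau^*=\Theta(\sqrt{E^*})$ for every testing task.*

*Proof.* We use (c) with $\eta=1/8$ and set $c=1/(20\cdot120\cdot8)$.

Let $0<\tau<\sqrt{E^*}$. Part (b) with $n$ large gives margin $(\tau/(20\epsilon),1/16)$. Part (c) then tolerates a fraction $c\tau$ with failure probability at most $3/16+o(1)$.

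Now let $0<\tau<\tau^*(r)$. Part (a) gives margin $(\tau/(20\epsilon),1/4)$. By (c), except with probability $e^{-N(c\tau)^2}$, the ball of radius $r$ around $T(\mu)$ has $\bar\omega$-mass at least $5/8$. The server outputs the center of any ball of radius $r$ with mass above $1/2$. The two balls intersect, so the error is at most $2r$. ∎

**Remark 1.** Privacy is essential to the law. Consider testing $\mathrm{Bernoulli}(0)$ against $\mathrm{Bernoulli}(p)$ without privacy. Looking for a $1$ fails with probability at most $e^{-np}$. Yet no protocol tolerates a fraction above $p$, since faulty workers can pretend to hold a $1$. The breakdown point is then far below $\sqrt p$.

## 4 Learning with Byzantine Resilience and DP: The Role of the Dimension

Consider first a differentiable convex loss $Q(w,z)$ on a compact convex set of diameter $\rho$, with $\|\nabla Q(w,z)\|\le G_{\max}$. Write $Q_\mu(w)=\mathbb E_{z\sim\mu}Q(w,z)$. The task is to reach excess loss at most $r$. Let $w_\nu$ minimize $Q_\nu$, let $\omega_\nu$ be the point mass at $w_\nu$, and put
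$$\Phi_\nu(z)=\frac{\nabla Q(w_\nu,z)-\nabla Q_\nu(w_\nu)}{2G_{\max}}.$$
Convexity and the optimality of $w_\nu$ give
$$Q_\mu(w_\nu)-\min Q_\mu\le2G_{\max}\,\rho\,\|\Phi_\nu(\mu)\|.$$
The task thus has margin $(r/(2G_{\max}\rho),0)$. A fraction of order $\epsilon r/(G_{\max}\rho)$ is tolerable in every dimension, without strong convexity or Lipschitz gradients.

A square root of the dimension does appear when many separate guarantees must hold at once.

**Corollary 2 (Composition).** *Consider $m$ estimation tasks on the same family $\mathcal P$, with radii $r_j$ and breakdown points $\tau_j>0$. The task of solving all of them, with radii $2r_j$, has breakdown point at least*
$$c^2\Big(\sum_{j=1}^m\tau_j^{-2}\Big)^{-1/2}.$$

*Proof.* Take $0<E_j<(c\tau_j)^2$ and $E=(\sum_j1/E_j)^{-1}$. By Corollary 1, task $j$ admits exponent $E_j$ at radius $2r_j$. Assign it $\lfloor nE/E_j\rfloor$ workers. For large $n$ and without faults, some task fails with probability at most $me^{1-nE}$. The joint task therefore has exponent at least $E$. Apply Corollary 1 again. ∎

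Splitting the workers among the $m$ resilient protocols would guarantee only $(\sum_j\tau_j^{-1})^{-1}$, since the adversary can concentrate on one group.

**Proposition 1.** *Let $\mathcal Z=\{\pm1\}^d$ and let $\mathcal P$ contain all distributions. Estimating all $d$ coordinate means within $1/3$ has breakdown point $\Theta(\epsilon/\sqrt d)$. Hence the square root in Corollary 2 is optimal.*

*Proof.* Averaging randomized responses estimates one mean within $1/6$ against a fraction $\Omega(\epsilon)$. Corollary 2 gives the lower bound.

Conversely, suppose that a fraction $\tau>0$ is tolerable. The task then has margin $(\alpha,1/4)$ with $\alpha=\tau/(20\epsilon)$. Let $\nu$ be uniform, and let $\mu_j$ be $\nu$ conditioned on the $j$-th coordinate $z^{(j)}$ being $1$. Then
$$\Phi_\nu(\mu_j)=\mathbb E_\nu[z^{(j)}\Phi_\nu(z)].$$
By Bessel's inequality, $\|\Phi_\nu(\mu_j)\|\le1/\sqrt d$ for some $j$. Every answer is wrong for $\nu$ or for $\mu_j$, so (1) gives $1\le\frac12+\frac1{\alpha\sqrt d}$. Thus $\tau\le40\epsilon/\sqrt d$. ∎

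## 5 An Efficient Transformation: The Case of Static Faults

Call an adversary **static** if it chooses the faulty workers before the execution. It reads all messages, but sees neither the honest data nor future coins. In this case, confidence can be converted into resilience with constant overhead.

**Theorem 2.** *Let $\Pi$ be an $\epsilon$-private protocol that queries each of its $n$ workers at most once and fails with probability at most $\beta$ without faults. There is an $\epsilon$-private protocol with $24n$ workers that, for every $\tau$, fails with probability at most*
$$\sqrt{\beta+e^{-n/4}}\;e^{390n\tau^2}$$
*against a fraction $\tau$ of static faults. It runs $\Pi$ once, and otherwise only samples replies of $\Pi$ and evaluates their likelihood ratios $O(n)$ times.*

If $\beta=e^{-n\tau_0^2}$ with $\tau_0\le1/2$, a fraction $\tau_0/40$ is tolerated with failure probability at most $\sqrt2\,e^{-n\tau_0^2/4}$.

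**Sketch of proof.** Following [5], the server proposes each reply and lets a worker accept or reject it. A randomly chosen worker is faulty with probability $O(\tau)$. Each bit therefore contributes only $O(\tau^2)$ to the Rényi divergence from the fault-free execution. Appendix C gives the details. ∎

**Remark 2.** The upper bound in Corollary 1 needs the adaptive adversary. For the task of Proposition 1, a fraction $\Omega(\epsilon)$ of static faults is tolerable [7, Theorem 5.2].

## 6 Related Work

Following [15], Allouah et al. [2] gave upper and lower bounds for private and robust strongly convex learning. Related results use weaker assumptions on the loss [19], secrets shared between workers [3], or a trusted server [26]. Each concerns a specific class of optimization problems.

Cheu, Smith and Ullman [7] initiated the systematic study of manipulation in local DP. They proved attacks on non-interactive protocols for means and frequencies, and observed that one-bit messages limit a worker's influence. Both of our protocols use that observation. Distribution estimation and testing were studied further in [1, 9], and contamination before randomization in [23]. To our knowledge, these works give neither a characterization for arbitrary tasks nor a relation to error exponents.

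The closest statements in spirit assume a trusted server. There, private algorithms with high success probability are robust by group privacy [11, 14], and converses are known [4, 18]. That argument does not apply to a worker who ignores its local randomizer.

Several of our tools come from earlier work.

- The attack in Lemma 1 is in the tradition of Marton's coupling proof of concentration [25] and of adaptive attacks on coin flipping [16].
- Factorization of interactive transcripts is standard; see [10, 20].
- Learning a reference distribution by multiplicative weights follows [17] and Feldman's characterization of statistical query complexity [13]. Statistical queries were linked to local DP in [21].
- Factorizations through Euclidean space were used in [12] to characterize non-interactive private query release without faults.

## 7 Concluding Remarks

Under local DP, resisting adaptive Byzantine workers and making random errors exponentially rare are governed by the same margin. No aggregation rule or pattern of interaction can improve the resulting threshold by more than a constant factor.

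The results have limits. Theorem 1 is information-theoretic: its server is not efficient in general, and it may need polynomially more workers than the protocol it starts from. We do not know whether constant overhead is possible against adaptive faults. We also assume identically distributed local datasets, each protected as a whole. Record-level privacy with large batches is not covered.

## Appendix A. Proof of Theorem 1(a) and 1(b)

**Transcripts.** Describe an interactive system by the probability $p(v)$ that it gives the replies in a conversation $v$ when asked the queries in $v$. Then $p(\emptyset)=1$, and $\sum_yp(vxy)=p(v)$ for each next query $x$. If the server talks to independent systems $p_1,\dots,p_n$, a transcript $\pi$ has probability
$$s(\pi)\prod_{i=1}^np_i(\pi_i). \tag{2}$$
Here $\pi_i$ is the conversation of worker $i$, and $s$ depends only on the server. The law of the output given $\pi$ also depends only on the server.

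Write $p_i^z$ for worker $i$ with data $z$, and $p_i^\mu=\mathbb E_{z\sim\mu}p_i^z$. We use the same convention for other systems indexed by $z$.

**Removing $\delta$.** We use the following consequence of [24, Theorem 3]. If two finite interactive systems $p^0,p^1$ are $(\epsilon,\delta)$-indistinguishable, there are systems $\sigma^0,\sigma^1,u^0,u^1$ with
$$p^b=(1-\delta)\sigma^b+\delta u^b\quad(b=0,1),\qquad e^{-\epsilon}\sigma^0\le\sigma^1\le e^\epsilon\sigma^0 .$$

As in the non-interactive argument of [8], fix $z_0\in\mathcal Z$. Apply this result to each pair $(p_i^{z_0},p_i^z)$, and replace the $\delta$-part of the second system by that of the first. This gives
$$p_i^z=(1-\delta)\sigma_i^z+\delta\bar u_i^z,\qquad\tilde p_i^z=(1-\delta)\sigma_i^z+\delta u_i^z, \tag{3}$$
where $\tilde p_i^z$ is within a factor $e^{\epsilon}$ of $p_i^{z_0}$. Any two mixtures of the systems $\tilde p_i^z$ are therefore within a factor $e^{2\epsilon}$ of each other.

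Let $\tilde\Pi$ be the protocol with these modified workers. Let $P_\nu$ be the law of its fault-free execution on data from $\nu$, and $\mathbb E_\nu$ the corresponding expectation.

**The margin maps.** Let $\omega_\nu$ be the law of the output under $P_\nu$. Consider the Euclidean space of functions of $(i,\pi)$, with the $L^2$ norm for $i$ uniform and $\pi\sim P_\nu$. Define
$$\Phi_\nu(z)(i,\pi)=\frac1{7\epsilon}\Big(\frac{\tilde p_i^z(\pi_i)}{\tilde p_i^\nu(\pi_i)}-1\Big).$$
Then $\Phi_\nu(\nu)=0$. Also $\|\Phi_\nu(z)\|\le1$, because $e^{2\epsilon}-1\le7\epsilon$.

Fix $\mu\in\mathcal P$ and set
$$L_i(v)=\frac{\tilde p_i^\mu(v)}{\tilde p_i^\nu(v)},\qquad D^2=\frac1n\sum_i\mathbb E_\nu\big(L_i(\pi_i)-1\big)^2 .$$
Thus
$$D=7\epsilon\,\|\Phi_\nu(\mu)\|. \tag{4}$$
Under $P_\nu$, worker $i$ answers a query $x$ after conversation $v$ by $y$ with probability $\tilde p_i^\nu(vxy)/\tilde p_i^\nu(v)$. Hence $L_i$, evaluated along the execution, is a $P_\nu$-martingale starting at $1$.

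**Lemma 1.** *When the data come from $\mu$, an adversary with no cap on corruptions can give the execution of $\tilde\Pi$ the law $P_\nu$, while corrupting at most $2nD$ workers in expectation.*

*Proof.* The adversary treats the workers independently, so fix one and drop its index. For a conversation $v$ of positive probability, let $M(v)\ge1$ be the maximum of $L$ over the prefixes of $v$, including $\emptyset$ and $v$. Put
$$h(v)=\frac{\tilde p^\mu(v)}{M(v)}\le\tilde p^\nu(v),$$
and let $h=0$ on all other conversations. After conversation $v$ and query $x$, the adversary acts as follows.

- If the worker is uncorrupted and produces $y$, let the reply through with probability $M(v)/M(vxy)$. Otherwise corrupt the worker.
- If the worker is corrupted, now or earlier, send $y$ with probability proportional to $\tilde p^\nu(vxy)-h(vxy)$.

The pass probabilities telescope. So the probability of producing $v$ while remaining uncorrupted is $h(v)$.

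We show by induction that the total probability of producing $v$ is $\tilde p^\nu(v)$. If this holds for $v$, the mass handled by the second rule is
$$\tilde p^\nu(v)-\sum_yh(vxy)=\sum_y\big(\tilde p^\nu(vxy)-h(vxy)\big).$$
That rule thus gives $vxy$ exactly the mass $\tilde p^\nu(vxy)-h(vxy)$, which completes the induction. By (2), the execution has law $P_\nu$.

Given the transcript, the worker is uncorrupted with probability $h/\tilde p^\nu=L/M$, evaluated at its final conversation. It is therefore corrupted with probability
$$\mathbb E_\nu\Big[\frac{M-L}M\Big]\le\mathbb E_\nu[M-L]=\mathbb E_\nu[M-1]\le2\sqrt{\mathbb E_\nu(L-1)^2}.$$
The last step is Doob's $L^2$ maximal inequality. Sum over the workers and apply Cauchy–Schwarz. ∎

**Proof of (a).** By (3), executions of the original protocol and of $\tilde\Pi$ against the same adversary can be coupled to agree except with probability $n\delta$. So $\tilde\Pi$ fails with probability at most $\gamma+n\delta$ against $\lfloor\tau n\rfloor$ faults.

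Run the attack of Lemma 1, and abandon it if it would exceed this budget. By Markov's inequality, this happens with probability at most $2D/\tau$. Using (4),
$$\omega_\nu(\mathrm{Bad}(\mu))\le\gamma+n\delta+\frac{2D}\tau\le\gamma+n\delta+\frac{20\epsilon}\tau\|\Phi_\nu(\mu)\|.\qquad∎$$

**Proof of (b).** We have $-\log L\le(L-1)^2/L-(L-1)$ for $L>0$. Moreover $\mathbb E_\nu L_i=1$ and $L_i\ge e^{-2}$. With (2), this yields
$$\mathrm{KL}(P_\nu\|P_\mu)=\sum_i\mathbb E_\nu[-\log L_i]\le e^2nD^2. \tag{5}$$

Let $\kappa_i=\delta u_i^\mu(\pi_i)/\tilde p_i^\mu(\pi_i)\in[0,1]$. Applying (2) with worker $i$ replaced by $u_i^\mu$ shows that $\mathbb E_\nu[u_i^\mu/\tilde p_i^\nu]\le1$. Hence $\mathbb E_\nu\kappa_i\le e^2\delta$, and
$$P_\nu\Big(\sum_i\kappa_i>\tfrac12\Big)\le15n\delta. \tag{6}$$

Let $F$ be the event that the output lies in $\mathrm{Bad}(\mu)$ and $\sum_i\kappa_i\le1/2$. By (3), $p_i^\mu\ge(1-\kappa_i)\tilde p_i^\mu$. On $F$ we have $\prod_i(1-\kappa_i)\ge1/2$. The guarantee of the original protocol therefore gives $P_\mu(F)\le2e^{-n\tau^2}$.

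By data processing,
$$P_\nu(F)\log\frac1{P_\mu(F)}\le\mathrm{KL}(P_\nu\|P_\mu)+\log2 .$$
Together with (5), this implies
$$P_\nu(F)\le\frac{2\log2}{n\tau^2}+\Big(\frac{eD}\tau\Big)^2 .$$
The square can be dropped: this only weakens the bound if $eD/\tau\le1$, and the resulting bound is trivial otherwise. Adding (6), and using (4) with $7e<20$, proves the claim. ∎

## Appendix B. Proof of Theorem 1(c)

If $\eta\alpha\ge1$, any $\omega_\nu$ satisfies the conclusion by (1), and no worker is needed. Otherwise set
$$a=\frac{\eta\alpha}{16},\qquad\theta=\tanh\frac\epsilon2\ge\frac{2\epsilon}5,\qquad\ell=\Big\lceil\frac1{a^2}\Big\rceil,\qquad R=\Big\lceil\frac{\log|\mathcal Z|}{a^2}\Big\rceil .$$
Let
$$N_0=R\Big\lceil\frac{4\ell\log|\mathcal Z|}{\theta^2a^2}\Big\rceil,\qquad k=\lfloor N/R\rfloor .$$
For $N\ge N_0$ we have
$$Rk\ge N/2,\qquad\ell\log|\mathcal Z|\le k\theta^2a^2/4,\qquad\tau\le\theta a/3. \tag{7}$$

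**Directions.** Fix $\nu$. For a tuple $j=(\zeta_1,\dots,\zeta_\ell)\in\mathcal Z^\ell$, let $g_{\nu,j}$ be the unit vector along $\sum_s\Phi_\nu(\zeta_s)$, or $0$ if this sum vanishes. For every $\mu$ there is a tuple $j$ with
$$\langle g_{\nu,j},\Phi_\nu(\mu)\rangle\ge\|\Phi_\nu(\mu)\|-2a. \tag{8}$$
This is Maurey's sampling argument. The average of $\Phi_\nu$ over $\ell$ samples from $\mu$ has mean squared error at most $1/\ell\le a^2$. So some tuple has an average $\bar\Phi$ within distance $a$ of $\Phi_\nu(\mu)$. For that tuple, the inner product is at least $\|\bar\Phi\|-a\ge\|\Phi_\nu(\mu)\|-2a$.

**Signs.** We use Grothendieck's inequality in its dual form. For finite families $(x_z)$ and $(g_j)$ in the unit ball of a real Hilbert space, the matrix $(\langle x_z,g_j\rangle/K_G)_{z,j}$ is a convex combination of rank-one matrices with entries $\pm1$. Krivine [22] proved that $K_G\le\pi/(2\log(1+\sqrt2))<2$.

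This convex hull contains $0$. Hence, for each $\nu$, there are jointly distributed random signs $(A_z)_{z\in\mathcal Z}$ and $(B_j)_{j\in\mathcal Z^\ell}$ with
$$\mathbb E[A_zB_j]=\tfrac12\langle\Phi_\nu(z),g_{\nu,j}\rangle. \tag{9}$$

**The protocol.** Form $R$ disjoint groups of $k$ workers, and let $\nu_1$ be uniform. In round $t=1,\dots,R$:

1. For each worker $i$ in group $t$, the server independently draws $(A^i,B^i)$ as in (9) for $\nu_t$, and sends $A^i$.
2. The worker replies $Y_i=A^i_{z_i}$ with probability $(1+\theta)/2$, and the opposite sign otherwise.
3. Let $\hat Y_i$ be the sign received, with invalid replies read as $+1$. The server picks $j_t$ maximizing $\sum_{i\in\text{group }t}\hat Y_iB^i_j$.
4. With $g_t=g_{\nu_t,j_t}$, it sets $\nu_{t+1}(z)\propto\nu_t(z)\exp\big(a\langle\Phi_{\nu_t}(z),g_t\rangle\big)$.

The result is $\bar\omega=\frac1R\sum_{t=1}^R\omega_{\nu_t}$. Each worker performs at most one randomized response, with odds $(1+\theta)/(1-\theta)=e^\epsilon$. The protocol is therefore $\epsilon$-private.

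**The chosen directions have small average gain.** Write $\Delta_t=\Phi_{\nu_t}(\mu)$. Under $\nu_t$, the variable $\langle\Phi_{\nu_t}(z),g_t\rangle$ is centered and lies in $[-1,1]$. Hoeffding's lemma gives
$$\mathrm{KL}(\mu\|\nu_t)-\mathrm{KL}(\mu\|\nu_{t+1})\ge a\langle\Delta_t,g_t\rangle-a^2/2 .$$
Since $\mathrm{KL}(\mu\|\nu_1)\le\log|\mathcal Z|\le Ra^2$, every execution satisfies
$$\frac1R\sum_t\langle\Delta_t,g_t\rangle\le\frac{3a}2. \tag{10}$$

**The chosen directions are nearly the best.** Draw all randomness in advance. For each worker, this consists of its data, its response coin, and a seed from which the server generates $(A^i,B^i)$ for any given $\nu$. These are all independent.

Fix an arbitrary sequence $(j_1,\dots,j_R)$. Through step 4, it determines all $\nu_t$, $g_t$ and $\Delta_t$. Choose tuples $j_t^*$ satisfying (8) for $\nu_t$, and let $g_t^*$ be their directions. For a worker $i$ in group $t$, use its honest reply along this sequence to define
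$$X_i=Y_i\big(B^i_{j_t^*}-B^i_{j_t}\big)\in[-2,2].$$
These $Rk$ variables are independent. By (9),
$$\mathbb EX_i=\frac\theta2\langle\Delta_t,g_t^*-g_t\rangle .$$
Hoeffding's inequality shows that
$$\sum_i\mathbb EX_i\le\sum_iX_i+2\theta aRk \tag{11}$$
except with probability $\exp(-Rk\theta^2a^2/2)$.

There are $|\mathcal Z|^{\ell R}$ sequences. By (7), inequality (11) holds for all of them at once, except with probability
$$\exp(-Rk\theta^2a^2/4)\le\exp(-N\theta^2a^2/8)\le e^{-N\tau^2}.$$
This event does not involve the adversary. Assume that it holds, and consider the sequence produced by any attack with $f\le\tau N\le\theta aRk$ faults.

By step 3, $\sum_i\hat Y_i(B^i_{j_t^*}-B^i_{j_t})\le0$ in every group. Each replaced reply changes its term by at most $4$, so $\sum_iX_i\le4f\le4\theta aRk$. Substituting into (11) gives
$$\frac1R\sum_t\langle\Delta_t,g_t^*-g_t\rangle\le12a. \tag{12}$$

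**Conclusion.** By (8), (10) and (12),
$$\frac1R\sum_t\|\Delta_t\|\le2a+\frac{3a}2+12a\le16a=\eta\alpha .$$
Averaging (1) over $t$ gives $\bar\omega(\mathrm{Bad}(\mu))\le\gamma+\eta$. ∎

## Appendix C. Proof of Theorem 2

Fix $z_0\in\mathcal Z$. When $\Pi$ requests a reply with law $p(\cdot\mid z)$, the server repeats the following trial. It draws $y\sim p(\cdot\mid z_0)$ and sends the request and $y$ to a uniformly random unused worker. A worker with data $z$ accepts with probability
$$q_z=\frac{p(y\mid z)}{2e^\epsilon\,p(y\mid z_0)}\in\Big[\frac1{15},\frac12\Big].$$
Upon acceptance, the server passes $y$ to $\Pi$. It gives up after $12n$ trials in total.

**Privacy.** Acceptance probabilities are within a factor $e^\epsilon$ of each other. For $q_{z'}\le q_z\le1/2$, the rejection probabilities satisfy
$$\frac{1-q_{z'}}{1-q_z}\le1+\frac{q_z-q_{z'}}{q_z}\le2-e^{-\epsilon}\le e^\epsilon .$$

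**Without faults.** Each trial succeeds with probability $1/(2e^\epsilon)\ge1/6$. An accepted $y$ has the law of an honest reply on a fresh sample from $\mu$. By the Chernoff bound, the server gives up with probability at most $e^{-n/4}$. The failure probability is therefore at most $\beta+e^{-n/4}$.

**With faults.** At least $12n$ workers are always unused. Given the past and $y$, the selected worker is thus faulty with probability at most $2\tau$. If it is honest, its data is a fresh sample. Hence the acceptance probability is within $2\tau$ of $q=\mathbb E_{z\sim\mu}q_z$.

By averaging, the same bound holds given only the reduced history, which consists of the server coins of $\Pi$, the proposals and the acceptance bits. Let $\Lambda$ be the likelihood ratio of this history under attack to that without faults. Each trial multiplies the fault-free second moment of $\Lambda$ by at most
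$$1+\frac{4\tau^2}{q(1-q)}\le1+65\tau^2 .$$
Thus $\mathbb E\Lambda^2\le e^{780n\tau^2}$. Failure is determined by the reduced history, so Cauchy–Schwarz gives the stated bound. ∎
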